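# A short proof of the bias and variance formulas for quick multivariate kernel estimators

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Cheng, Chu and Lin (2006) stated, with the proof omitted, the asymptotic bias and variance of binned kernel estimators of marginal densities, conditional densities and conditional quantiles. We give a short elementary proof of these formulas, with the corrections they require. A three-line exchangeability argument handles the bias of both nonlinear estimators. We assume the smoothness of marginals that the formulas presuppose. When binning gives every observation total weight one, as the recommended rules do, all six printed expressions are recovered. For every other rule the printed variance factor is wrong, and we obtain the right one under a tail condition. The two quantile expressions describe the normal limit for all the original bandwidths. They also describe the exact moments under a second-moment condition and one further bandwidth condition each. Examples show that none of these additions can simply be dropped.

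KEY WORDS: binning; conditional density estimation; conditional quantile; exchangeability

## 1. INTRODUCTION

A kernel density estimate is expensive to compute from a very large sample. The usual remedy is to collect the observations on a grid and smooth the grid values. Cheng *et al.* [1] use this device in several dimensions, and derive marginal densities, conditional densities and conditional quantiles from the smoothed array. Their main result, Theorem 4.1, gives the bias and variance of the three estimators. They omit the proof, describing it as similar to one of Wu and Chu [2], and we know of no published proof.

The difficulty lies in the two nonlinear estimators. Their biases are wanted to within $o(h^2)$, where $h$ is the bandwidth. The assumptions allow the remainder in the usual linearization to be much larger than $h^2$, so bounding its absolute value is not enough.

We avoid that remainder. Each estimator is, up to rounding, the zero of a sum of independent monotone functions. Exchangeability alone shows that the mean function, evaluated at such a zero, has expectation close to zero. The idea comes from conformal risk control [3]. With it, only non-random functions need to be expanded. The proof uses no series for a ratio, no Bahadur representation and no Edgeworth expansion.

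The theorem of [1] is not correct in the full generality in which it is printed. We prove a corrected form that covers all its dimensions, kernels and bandwidths, and we show why each change is needed.

Sections 2 and 3 describe the estimators and related work. Section 4 states the theorem and compares it with the printed one. Section 5 contains the proof, Section 6 the counterexamples, and Section 7 the conclusion.

## 2. QUICK DENSITY ESTIMATION

Let $X,X_1,X_2,\ldots$ be independent with density $f$ on $R^d$. Let $K$ and $W$ be symmetric probability densities on $[-1,1]$. The grid consists of the points whose coordinates have the form $b_j=jb$, with $j$ an integer. Fix $r>0$, and put $g=rb/2$ and $W_g(t)=W(t/g)/g$. A function of one variable applied to a vector means the product of its values at the coordinates.

The quick estimator of [1] first forms the pseudo-data $n^{-1}\sum_{i=1}^nW_g(X_i-v)$ at the grid points $v$. It then takes a moving average in each coordinate, with weights

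$$\pi_j=K(b_j/h)\Big/\sum_lK(b_l/h).$$

We let all sums run over the whole grid. This amounts to choosing the box of [1], which must contain the data, with a margin larger than $2h+g$.

Define

$$L(t)=\sum_j\pi_jW_g(t-b_j),\qquad S(t)=b\sum_jW_g(t-b_j).$$

Then the estimator is $\hat f_d(v)=n^{-1}\sum_iL(X_i-v)$, and

$$b\sum_jL(t-b_j)=S(t).\tag{2.1}$$

Thus $S(t)$ is the total weight given to an observation at $t$. It is bounded, has period $b$ and has mean one, and $S(bt)$ does not depend on $n$. Its mean square is

$$w=\frac1b\int_0^bS(t)^2\,dt=\frac2r\sum_jW*W(2j/r).$$

Hence $w\ge1$, with equality exactly when $S=1$ almost everywhere. Equality holds for the rules singled out in [1]: the uniform kernel with integer $r$, and the triangle kernel with even $r$.

Binned density estimators have a long history. Their computation is discussed by Fan and Marron [4], and their accuracy by Scott and Sheather [5], Hall and Wand [6] and, in several dimensions, Holmström [7]. Writing such an estimator as an average of independent terms is standard.

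## 3. QUICK MARGINAL AND CONDITIONAL ESTIMATORS

Let $f_m$ be the density of the first $m$ coordinates of $X$. Its estimator $\hat f_m$ is $b^{d-m}$ times the sum of $\hat f_d$ over the other coordinates. Write $X=(X',X'')$ with $X'\in R^m$. By (2.1),

$$\hat f_m(v)=\bar A(v),\qquad A(v)=L(X'-v)\,S(X'').$$

Here and below, a subscript $i$ on a function of $X$ means its value at $X_i$, and a bar means the average over $i\le n$.

Fix $q,k\ge1$ with $q+k\le d$, and grid points $x\in R^q$ and $y\in R^k$. Write $X=(U,Y,Z)$, where $U\in R^q$. The block $Y$ has $k$ coordinates when we discuss the conditional density, and one when we discuss the quantile. Put $A=A(x)$ and $B=A(x,y)$. The conditional density $\theta=f_{k|q}(y|x)$ is estimated by

$$\hat\theta=\bar B/\bar A.$$

For $0<p<1$, let $\zeta$ be the $p$th quantile of $Y$ given $U=x$. Put $T(t)=b\sum_{b_j\le t}A(x,b_j)$ at grid points $t$, interpolate linearly between them, and set

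$$\psi(t)=T(t)-pA.$$

By (2.1), $T$ increases from $0$ to $A$. The estimator $\hat\zeta$ of [1] is a grid point at which $\bar T/\bar A$ is closest to $p$. Let $\tilde\zeta$ be the smallest zero of $\bar\psi$. Rounding $\tilde\zeta$ to the nearest grid point gives such a point, and we take this one if there are several. When $\bar A=0$, set $\hat\theta=\hat\zeta=\tilde\zeta=0$. In all cases

$$|\hat\zeta-\tilde\zeta|\le b.\tag{3.1}$$

Without binning, asymptotic normality of kernel conditional quantiles is well known [8, 9]. We obtain it by the classical inversion of a monotone equation, as in Huber [10] and, for recursive kernel quantiles, Merai [11].

Results on moments have needed heavier tools. The closest is that of Mammen *et al.* [12], who treat conditional moments of all orders of a truncated kernel quantile. They use Edgeworth expansions and a shape condition on the kernel, and their remainders carry logarithmic factors. Franguridi *et al.* [13] identify the order $1/n$ bias in parametric quantile regression by higher-order stochastic expansions. Here a bound on the corresponding term is enough, and Lemma 5.1 supplies it. That lemma is a variant of Theorems 1 and 2 of Angelopoulos *et al.* [3]. See also [14], where related reasoning gives approximate unbiasedness of least squares predictions.

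## 4. ASYMPTOTIC PROPERTIES

The assumptions of [1] are as follows.

(A1) $f$ is positive and has Lipschitz second-order partial derivatives on $R^d$.

(A2) $K$ and $W$ are symmetric probability densities, Lipschitz on $[-1,1]$ and zero outside it.

(A3) $\mu n^{-1+\delta}\le b<h\le\mu^{-1}n^{-\delta}$ for some $\mu,\delta>0$.

(A4) $b/h^2\to0$ and $nh^d\to\infty$ as $n\to\infty$.

Since the grid changes with $n$, we let $x$ and $y$ be grid points converging to arbitrary limits $x_0$ and $y_0$. Let $\zeta_0$ be the conditional quantile at $x_0$. With $\Delta$ the Laplacian, set

$$\kappa_S=\int K^2,\quad \kappa_2=\int t^2K(t)\,dt,\quad \beta_m=\Delta f_m,\quad G(u,t)=\int_{-\infty}^tf_{q+1}(u,s)\,ds,\quad N=nh^q.$$

The formulas of [1] contain $\beta_m$ and an integral of $\beta_{q+1}$. Condition (B1) states the smoothness that these presuppose. Condition (B2) is empty when $w=1$. Condition (B3) is used only for the exact moments of $\hat\zeta$.

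(B1) $f_q$, $f_{q+k}$ and $f_{q+1}$ are $C^2$ near $x_0$, $(x_0,y_0)$ and $(x_0,\zeta_0)$, respectively. Near the last point, $G$ is $C^2$ and $\Delta G(u,t)=\int_{-\infty}^t\beta_{q+1}(u,s)\,ds$.

(B2) If $w>1$, then $|\nabla f(u,z)|\le C(1+|z|)^{-\gamma}$ for some $\gamma>d-q$, all $u$ near $x_0$ and all $z\in R^{d-q}$.

(B3) The scalar response $Y$ satisfies $E\{Y^2\,1(|U-x_0|<\eta)\}<\infty$ for some $\eta>0$.

**Theorem 4.1**

Assume (A1)–(A4), (B1) and (B2).

(i) The density estimators satisfy

$$\mathrm{Bias}\{\hat f_q(x)\}=\tfrac12h^2\kappa_2\beta_q(x)+o(h^2),\tag{4.1}$$

$$\mathrm{Var}\{\hat f_q(x)\}=n^{-1}h^{-q}\kappa_S^q\,w^df_q(x)\{1+o(1)\},\tag{4.2}$$

$$\mathrm{Bias}(\hat\theta)=\tfrac12h^2\kappa_2\left\{\frac{\beta_{q+k}(x,y)}{f_q(x)}-\frac{f_{q+k}(x,y)\beta_q(x)}{f_q(x)^2}\right\}+o(h^2),\tag{4.3}$$

$$\mathrm{Var}(\hat\theta)=n^{-1}h^{-q-k}\kappa_S^{q+k}\,w^d\,\frac{f_{q+k}(x,y)}{f_q(x)^2}\{1+o(1)\}.\tag{4.4}$$

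Equations (4.1) and (4.2) also hold for $q=d$, under (A1)–(A4) alone.

(ii) The quantile estimator has asymptotic bias and variance

$$\alpha_n=\tfrac12h^2\kappa_2\,\frac{p}{f_{1|q}(\zeta|x)}\left\{\frac{\beta_q(x)}{f_q(x)}-\frac{\int_{-\infty}^{\zeta}\beta_{q+1}(x,s)\,ds}{\int_{-\infty}^{\zeta}f_{q+1}(x,s)\,ds}\right\},\tag{4.5}$$

$$\sigma_n^2=n^{-1}h^{-q}\kappa_S^q\,w^d\,\frac{p(1-p)}{f_q(x)f_{1|q}(\zeta|x)^2}.\tag{4.6}$$

That is, $\hat\zeta-\zeta=\alpha_n+\sigma_n\xi_n+o(h^2)$, where $\xi_n$ is asymptotically standard normal and the $o(h^2)$ term is uniform over samples.

(iii) If (B3) also holds, the exact moments satisfy

$$\mathrm{Bias}(\hat\zeta)=\alpha_n+o(h^2)+O(1/N),\qquad \mathrm{Var}(\hat\zeta)^{1/2}=\sigma_n\{1+o(1)\}+O(b).$$

In particular, the bias is $\alpha_n+o(h^2)$ if $nh^{q+2}\to\infty$, and the variance is $\sigma_n^2\{1+o(1)\}$ if $nh^qb^2\to0$.

*Remark 4.1*

Equations (4.1)–(4.6) correspond to (1)–(6) of [1]. The bias expressions are the same. We write their errors additively because the leading coefficient may vanish. The printed variances use $w_r=r^{-1}\sum_jW*W(j/r)$, which is the mean square of $\{S(t)+S(t+b/2)\}/2$. Hence $1\le w_r\le w$, and there are two cases.

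- If $w=1$, then $w_r=1$, and all six expressions agree with the printed ones.
- If $w>1$ and $q<d$, the printed factor $w_r^q$ in (2) is strictly smaller than the true factor $w^d$, so the printed theorem fails. For example, the triangle kernel with $r=1$ has $w_r=1$ and $w=4/3$. The exponent is $d$ because each coordinate that is summed out leaves a weight $S$ behind.

*Remark 4.2*

By (A4), the condition $nh^{q+2}\to\infty$ is automatic if $d\ge q+2$, and $nh^qb^2\to0$ is automatic if $nh^{q+4}$ is bounded. Both hold at the usual rate $h\asymp n^{-1/(q+4)}$.

## 5. PROOF OF THE THEOREM

Throughout, $n$ is large and $c,C$ denote positive constants.

### 5.1. Two lemmas

**Lemma 5.1**

Let $\psi_1,\psi_2,\ldots$ be independent, identically distributed, continuous, nondecreasing random functions on an interval, with $|\psi_i|\le M$ and mean function $\lambda$. Let $\tau$ be a zero of $\psi_1+\cdots+\psi_n$, chosen by a measurable rule. Then $|E\lambda(\tau)|\le M/(n+1)$.

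*Proof*

Apply the rule to $\psi_1,\ldots,\psi_{n+1}$ with $\psi_i$ left out, and call the result $\tau_i$. By independence, $E\psi_i(\tau_i)=E\lambda(\tau)$. If $\tau_j$ is the largest of the $\tau_i$, then

$$\sum_{i=1}^{n+1}\psi_i(\tau_i)\le\sum_{i=1}^{n+1}\psi_i(\tau_j)=\psi_j(\tau_j)\le M.$$

The smallest gives the lower bound $-M$. Take expectations. ∎

The second lemma concerns a single observation. We first record the effect of binning.

By Riemann summation, $\pi_j=(b/h)K(b_j/h)\{1+o(1)\}$ uniformly in $j$. So the distribution with masses $\pi_j$ at $b_j$, and the density $L$, are both symmetric, are carried by $[-2h,2h]$, and have variance $h^2\kappa_2+o(h^2)$. Only terms with $|b_j-t|\le g$ contribute to $L(t)$, so

$$L\le CS/h,\qquad hL(hs)-K(s)S(hs)\to0\quad(s\ne\pm1).\tag{5.1}$$

In particular, $A\le Ch^{-q}$ and $B\le Ch^{-k}A$.

For a grid point $t$,

$$b\sum_{b_j\le t}L(Y-b_j)=\sum_l\pi_l\Big\{b\sum_{b_j\le t+b_l}W_g(Y-b_j)\Big\}.$$

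The term in braces lies in $[0,S(Y)]$. It equals $S(Y)$ if $Y\le t+b_l-g$, and is zero if $Y>t+b_l+g$. Hence, for every real $t$,

$$A\sum_l\pi_l\,1(Y\le t+b_l-g-b)\le T(t)\le A\sum_l\pi_l\,1(Y\le t+b_l+g+b).\tag{5.2}$$

**Lemma 5.2**

Let $v_0\in R^m$ be one of the three points in (B1), and let $v$ denote a grid point.

(a) Uniformly for $v$ near $v_0$ and $t$ near $\zeta_0$,

$$EA(v)=f_m(v)+\tfrac12h^2\kappa_2\beta_m(v)+o(h^2),\qquad ET(t)=G(x,t)+\tfrac12h^2\kappa_2\Delta G(x,t)+o(h^2).$$

(b) If $v\to v_0$ and $\phi$ is bounded and measurable, then

$$h^mE\{A(v)^2\phi(X'')\}\to\kappa_S^m\,w^d\int f(v_0,z)\phi(z)\,dz.$$

(c) There is a function $R$ of $X$ that determines $A$ and satisfies $E(B|R)=A\vartheta$, where $|\vartheta-\theta|\le Ch$.

*Proof*

If $w=1$, let $\int^*$ be the ordinary integral. If $w>1$, let it be the Riemann sum over an arbitrary translate of the grid. Uniformly for $v',u,t$ near $v_0,x_0,\zeta_0$,

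$$\int^*f(v',z)\,dz=f_m(v')+O(b),\qquad\int^*f(u,z)\,1(z_1\le t)\,dz=G(u,t)+O(b).\tag{5.3}$$

This is trivial for $w=1$. For $w>1$ it follows from (B2) and the mean value theorem on each cell. Now $S$ is constant on each translate and has mean one. Averaging over translates therefore shows that (5.3) also holds for ordinary integrals against $S(z)\,dz$.

(a) By the last remark and (5.2),

$$EA(v)=\int L(s)f_m(v+s)\,ds+O(b),\qquad ET(t)=\sum_l\pi_l\int L(s)G(x+s,t+b_l)\,ds+O(b).$$

Apply Taylor's formula and use $b=o(h^2)$.

(b) Substitute $X'=v+hs$. Since $f$ and $f_m$ are continuous, $f(v+hs,z)\to f(v_0,z)$ pointwise on $[-2,2]^m\times R^{d-m}$, and the integrals converge. By Scheffé's lemma the convergence holds in $L^1$. By (5.1), the left side of (b) is therefore

$$\iint K(s)^2f(v_0,z)\phi(z)\,\{S(hs)^2S(z)^2\}\,ds\,dz+o(1).$$

The factor in braces is bounded and periodic, its periods $b/h$ and $b$ tend to zero, and its mean is $w^d$. In the limit it may be replaced by its mean. This is Fejér's lemma, which is clear for the indicator of a box and extends to integrable functions by $L^1$ approximation.

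(c) Take $R=U$ if $w=1$. Otherwise let $R$ consist of $U$ and the residues of $(Y,Z)$ modulo $b$. Given $R$, the pair $(Y,Z)$ has density proportional to $f(U,\cdot)$ with respect to $\int^*$, taken over the translate through $(Y,Z)$. So on $\{A>0\}$,

$$E(B|R)=L(U-x)S(Z)\,\frac{\int^*L(t-y)\int^*f(U,t,z)\,dz\,dt}{\int^*\int^*f(U,t,z)\,dz\,dt}=A\,\frac{f_{q+k}(x,y)+O(h)}{f_q(x)+O(h)}.$$

Here we used (5.3) and the identity $\int^*L(t-y)\,dt=S(Y)$, which is (2.1) when $w>1$. On $\{A=0\}$ we have $B=0$, and we take $\vartheta=\theta$. ∎

We also need one tail bound. Bernstein's inequality states that an average of $n$ independent copies of a variable $D$ with $|D-ED|\le M$ satisfies

$$P(|\bar D-ED|\ge s)\le2\exp\{-ns^2/(2\,\mathrm{Var}\,D+2Ms/3)\}.$$

If $|D|\le A$, then $M$ and $\mathrm{Var}\,D$ are $O(h^{-q})$, so

$$P(|\bar D-ED|\ge s)\le2e^{-cNs^2}\qquad(0<s\le1).\tag{5.4}$$

Since $q<d$, (A4) gives $Nh\to\infty$. By (A3), $e^{-cN}$ is then smaller than every power of $1/n$. We call such quantities *negligible*. In particular, $P(\bar A=0)$ is negligible.

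### 5.2. The density estimators

Equations (4.1) and (4.2) follow at once from Lemma 5.2(a) and (b), with $m=q$ and $\phi=1$. The same calculation applies when $q=d$.

Put $\theta_n=EB/EA$. By Lemma 5.2(a), $\theta_n-\theta$ equals the right side of (4.3). Let $\tau=\sum A_i\vartheta_i/\sum A_i$, with $\tau=\theta$ if $\bar A=0$. Conditioning on $R_1,\ldots,R_n$ gives $E\hat\theta=E\tau-\theta P(\bar A=0)$.

Apply Lemma 5.1 to the functions $A_i(t-\vartheta_i)$ on the interval $|t-\theta|\le Ch$. They are bounded by $Ch^{1-q}$, and their mean is $(t-\theta_n)EA$. Therefore

$$E\hat\theta-\theta_n=O(h/N)=o(h^2),\tag{5.5}$$

which proves (4.3).

For the variance, note that $\hat\theta-\theta_n=(\bar B-\theta_n\bar A)/\bar A$ when $\bar A>0$. For each $\varepsilon>0$, the event $|\bar A/EA-1|>\varepsilon$ has negligible probability. Both $\hat\theta$ and $\bar B-\theta_n\bar A$ are bounded by a power of $n$. Hence

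$$E(\hat\theta-\theta_n)^2\sim\frac{E(B-\theta_nA)^2}{n(EA)^2}\sim\frac{EB^2}{nf_q(x)^2},$$

because $EA^2=o(EB^2)$ by Lemma 5.2(b). The square of (5.5) is of smaller order, so Lemma 5.2(b) gives (4.4).

### 5.3. The quantile estimator

*The centre.* Put $\lambda(t)=E\psi(t)$ and $a=f_{q+1}(x,\zeta)$. Since $G$ is continuous and strictly increasing in $t$, we have $\zeta\to\zeta_0$, and $a$ has a positive limit. The slope of $T$ on $(b_{j-1},b_j)$ is $A(x,b_j)$. So Lemma 5.2(a) gives, for $t$ near $\zeta_0$ and off the grid,

$$\lambda(\zeta)=\tfrac12h^2\kappa_2\{\Delta G(x,\zeta)-p\beta_q(x)\}+o(h^2),\qquad\lambda'(t)=f_{q+1}(x,t)+O(h^2).\tag{5.6}$$

The first expression is $-a\alpha_n+o(h^2)$. Thus $\lambda$ has a unique zero $\zeta_n=\zeta+\alpha_n+o(h^2)$, and

$$|\lambda(t)-a(t-\zeta_n)|\le C\{(t-\zeta_n)^2+h^4\}.\tag{5.7}$$

Since $\lambda$ is bounded, (5.7) holds for all real $t$. Set $\xi_n=(\tilde\zeta-\zeta_n)/\sigma_n$.

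*The normal limit.* Fix $s$ and let $t_n=\zeta_n+s\sigma_n$. Then $\lambda(t_n)/(a\sigma_n)\to s$ by (5.6).

Given $\varepsilon>0$, (5.2) shows that, for large $n$, $\psi(t_n)=A\{1(Y\le\zeta_0)-p\}$ unless $|Y-\zeta_0|\le\varepsilon$. Also $|\psi|\le A$. Apply Lemma 5.2(b) to $\{1(z_1\le\zeta_0)-p\}^2$ and to $1(|z_1-\zeta_0|\le\varepsilon)$, and let $\varepsilon\to0$. This gives

$$\mathrm{Var}\,\bar\psi(t_n)\sim N^{-1}\kappa_S^q\,w^df_q(x)\,p(1-p)=a^2\sigma_n^2.$$

The standardized summands are uniformly $O(N^{-1/2})$, so Lindeberg's central limit theorem applies. When $\bar A>0$, we have $\tilde\zeta\le t_n$ if and only if $\bar\psi(t_n)\ge0$. Hence $P(\xi_n\le s)\to\Phi(s)$, the standard normal distribution function. Together with (3.1), this proves (ii).

*The variance.* Fix a small $\varepsilon>0$. If $0<s\le\varepsilon$ and $|\tilde\zeta-\zeta_n|>s$, then $\bar\psi(\zeta_n+s)\le0$ or $\bar\psi(\zeta_n-s)\ge0$. But $\pm\lambda(\zeta_n\pm s)\ge cs$, so (5.4) gives

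$$P(|\tilde\zeta-\zeta_n|>s)\le4e^{-cNs^2}\qquad(0<s\le\varepsilon).\tag{5.8}$$

Let $\Omega$ be the event $|\tilde\zeta-\zeta_n|>\varepsilon$. Replacing $X_i$ by an independent copy changes $\bar\psi$ by $O(1/N)$, so the same argument gives $P(\Omega|X_i)\le4e^{-cN}$. By (5.2), when $\bar A>0$ the zero $\tilde\zeta$ lies within $2h$ of the interval spanned by the $Y_i$ with $A_i>0$. Thus

$$(\tilde\zeta-\zeta_n)^2\le C+2\sum_iY_i^2\,1(A_i>0),$$

and (B3) makes $E(\xi_n^2\,1_\Omega)$ negligible. With (5.8), this shows that $\xi_n^2$ is uniformly integrable. Hence $E\xi_n\to0$ and $E\xi_n^2\to1$. The variance statement in (iii) now follows from (3.1).

*The bias.* Lemma 5.1, with $M=Ch^{-q}$, gives $|E\lambda(\tilde\zeta)|\le C/N$. Put $t=\tilde\zeta$ in (5.7) and take expectations:

$$a\,|E\tilde\zeta-\zeta_n|\le C/N+C\{E(\tilde\zeta-\zeta_n)^2+h^4\}=O(1/N+h^4).$$

Together with (3.1), this completes the proof. ∎

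## 6. COUNTEREXAMPLES

These examples are not part of the proof. They show that (B1)–(B3) and the two extra error terms in (iii) cannot be omitted. In each, $d=2$, $q=1$ and $x=0$, and $\varphi$ is the standard normal density.

### 6.1. The conditions on the density

*Condition (B1).* Let $f(u,z)$ be proportional to $\varphi(u)\{\varphi(z)+u^4\varphi(u^3z)\}$. Its third derivatives are bounded, so (A1) holds. But $f_1(u)$ is proportional to $\varphi(u)(1+|u|)$, so $\beta_1(0)$ does not exist.

In the remaining examples $f(u,z)=\varphi(u)e(z)$, for a density $e$.

*Condition (B2).* If $w>1$, then $S>1+c$ on an interval in each period. Take $e=\sum_{l\ge1}\varepsilon_le_l$, with weights $\varepsilon_l$ proportional to $1/l!$ and $e_1=\varphi$. For $l\ge2$, choose $n_l$ so large that, at $n=n_l$, both $h^2$ and all $|\int e_jS-1|$ with $j<l$ are at most $\varepsilon_l/l$. Then let $e_l$ be a smooth density carried by $\{z>0:S(z)>1+c\}$, with derivatives of orders zero to three bounded by one. An average of many translates of one bump will do.

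Now (A1) and (B1) hold, but $\int eS-1\ge(c-2/l)\varepsilon_l$ at $n=n_l$, which is not $O(h^2)$. Since $E\hat f_1(0)=\int L\varphi\cdot\int eS$, equation (4.1) fails.

*Condition (B3).* Let $e$ be the Cauchy density. With positive probability exactly one $A_i$ is positive, and then $|\hat\zeta-Y_i|\le3h$. Hence $E|\hat\zeta|=\infty$.

### 6.2. The conditions on the bandwidths

*The term $O(b)$.* Take $e=\varphi$, $p=1/2$, $h=n^{-1/10}$ and $b=h^3$. Symmetry gives $ET(0)+ET(-b)=EA$, so $\zeta_n=-b/2$. By the normal limit of $\xi_n$, each of the events $\hat\zeta\ge0$ and $\hat\zeta\le-b$ has probability tending to $1/2$. Thus $\mathrm{Var}(\hat\zeta)\ge\{1/4+o(1)\}b^2$, whereas $\sigma_n^2=o(b^2)$.

*The term $O(1/N)$.* Take $h=n^{-2/5}$ and $b=n^{-9/10}$, so that $h^2=o(1/N)$. Let $e$ be smooth and positive with normal tails, $e(\zeta)=1$ and $e'(\zeta)=Q$. Suppose that $\mathrm{Bias}(\hat\zeta)=O(h^2)$. Integrating (5.6) to second order and using the uniform integrability of $\xi_n^2$ gives

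$$E\lambda(\tilde\zeta)=\tfrac12\varphi(0)\,Q\,\sigma_n^2+o(1/N).$$

Here $N\sigma_n^2$ is a positive constant that does not depend on $Q$. But Lemma 5.1 gives $|E\lambda(\tilde\zeta)|\le C/N$, with $C$ independent of $f$. This is a contradiction for large $Q$.

## 7. CONCLUSION

Under the stated conditions, binning enters the leading terms only through $w$, the mean square of the total weight given to an observation. Once the moments of a single summand are known, one exchangeability inequality controls the bias of both the conditional density and the conditional quantile. When $w=1$ this recovers the six expressions of [1], with the qualifications in Theorem 4.1(iii) for the exact quantile moments. When $w>1$ the three leading variances are inflated by $w^d$, which supports the choice made in [1] of the uniform kernel with $r=1$.
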